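\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ABCS}{\textsc{TargetABCS}}
\newcommand{\SeqThiele}{\textsc{TargetSeqThiele}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}

\title{\bf Simple Proofs for the Complexity of Learning\\ Approval-Based Multiwinner Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caragiannis and Fehrs proved that approval-based committee scoring (ABCS) rules can be PAC-learnt from polynomially many examples, but that it is $\mathsf{coW}[1]$-hard to decide whether some non-trivial ABCS rule elects a given committee. We give short proofs of both statements. For the first, Helly's theorem and a union bound replace the graph dimension and the counting of sign patterns. This also closes the gap between their bounds: with $m$ candidates and committees of size $k$, the sample complexity is $\Theta((k(m-k)+\ln(1/\delta))/\epsilon)$. For the second, a reduction from \textsc{Clique} excludes all non-trivial rules at once by comparing the given committee with just two others. We also shorten the proof of their $\mathsf{NP}$-hardness result for sequential Thiele rules.
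\end{abstract}

\section{Introduction}
There are many reasonable ways to elect a committee from approval ballots. A designer who cannot name the right one may still be able to say which committees should win in particular elections. Can a voting rule be recovered from such examples?

Caragiannis and Fehrs~\cite{CF} studied this question for {\em approval-based committee scoring} (ABCS) rules in the PAC model. Their main result has two halves. A polynomial number of examples suffices \cite[Theorem 5]{CF}. Yet deciding whether some non-trivial rule elects a given committee in a single election, a problem they call \ABCS, is $\mathsf{coW}[1]$-hard \cite[Theorem 14]{CF}. Our purpose is to show that each half has a short and elementary proof.

\subsection{Our contribution and techniques}
We first determine the sample complexity of ABCS rules up to a constant factor (Section~\ref{sec:learn}). The upper bound in~\cite{CF} goes through the Warren--Alon theorem on sign patterns, the graph dimension, and the multiclass fundamental theorem. We need none of these. Each example defines a convex set of rules, and our learner returns the shortest vector in the intersection of these sets. Helly's theorem and a union bound then give the result, and save a factor of $k\ln m\ln(1/\epsilon)$ in the leading term. For the lower bound, we perturb plain approval voting. Only two committees can then win, so no case analysis is needed.

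Next, we prove the hardness of \ABCS\ (Section~\ref{sec:hard}). The reduction in~\cite{CF} pads the degrees of a graph and adds a carefully balanced gadget that forces the rule to imitate the Chamberlin--Courant (CC) rule. Its analysis takes six lemmas and claims. We use instead the rule that counts the edges inside a committee. This rule does not have to be forced: under any rule, the edges of a clique are worth at least as much as those of an isolated clique with a missing edge. The analysis reduces to three one-line score computations.

Finally, we treat the analogous problem for sequential Thiele rules (Section~\ref{sec:seq}). In place of the reduction from a variant of \textsc{3SAT} in \cite[Section 6.2]{CF}, with its five types of alternatives, we use the vertices of a graph and two further alternatives.

The only theorems that we import are Helly's theorem and the hardness of \textsc{Clique} and \textsc{IndependentSet}.

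\subsection{Related work}
The closest work is~\cite{CF}, and we know of no simpler proofs of its results in the literature. It extends the study of Procaccia et al.~\cite{PZPR} from single-winner rules to the class defined by Lackner and Skowron~\cite{LS}. We keep three of its devices: a vote that tests a single increment of the scoring function, a rival committee that eliminates ballot sizes other than two, and almost complete votes that favour one outsider under sequential rules.

Our upper bound combines known ideas. Daniely and Shalev-Shwartz~\cite{DSS} used a minimum-norm vector to learn multiclass linear predictors with no dependence on the number of labels. They treat a tie as an abstention, whereas we must predict the entire set of tied winners. Our use of Helly's theorem follows the scenario approach to convex optimization of Calafiore and Campi~\cite{CC}, whose sharp sample bounds are due to Campi and Garatti~\cite{CG}. The union bound over blocks of examples is due to Bousquet et al.~\cite[Theorem 15]{BHMZ}. What we add is the observation that ABCS rules, ties included, fit this argument. Lemma~\ref{lem:standard} is the classical lower bound of~\cite{BEHW,EHKV}.

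Planting a committee that just misses a threshold is a familiar way to show that verifying winners is hard; e.g., see Sonar et al.~\cite{SDM}. Yang~\cite[Section 7]{Y} plants a clique with a missing edge in order to compare a Thiele rule with its greedy version. The layout of our sequential reduction, a graph plus two rivals that share many voters, appears in Janeczko and Faliszewski~\cite[Theorem 3.2]{JF}. In these three papers the rule is fixed, while our reductions must handle all rules simultaneously.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:pac} describes the learning model. The three theorems are proved in Sections~\ref{sec:learn}--\ref{sec:seq}, which can be read independently of each other. Section~\ref{sec:concl} discusses the scope of the proofs.

\section{Preliminaries}\label{sec:prelim}
Our definitions are those of~\cite{CF}. Let $\Sigma$ be a set of $m$ alternatives and let $1<k<m$. A {\em committee} is a $k$-element subset of $\Sigma$, a {\em vote} is a non-empty proper subset of $\Sigma$, and a {\em profile} is a finite list of votes. A vote of size $y$ shares between $\ell(y)=\max\{0,y-m+k\}$ and $u(y)=\min\{k,y\}$ alternatives with a committee. Let $\mathcal{X}_{m,k}$ be the set of integer pairs $(x,y)$ with $y\in[m-1]$ and $\ell(y)\le x\le u(y)$.

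An {\em ABCS rule} is given by a function $f:\mathcal{X}_{m,k}\to\R_{\ge0}$ that is non-decreasing in $x$ and normalized by $f(\ell(y),y)=0$. The set $f(P)$ of {\em winning} committees in a profile $P$ consists of the maximizers of
\[
\score_f(C,P)=\sum_{\sigma\in P}f(|C\cap\sigma|,|\sigma|).
\]
The rule is {\em trivial} if $f$ is identically zero. The class of all ABCS rules is $\mathcal{F}^{m,k}$.

A rule is determined by its {\em increments}
\[
w_{ij}=f(i+1,i+j+1)-f(i,i+j+1),\qquad 0\le i<k,\quad 0\le j<m-k,
\]
which can be arbitrary non-negative numbers. We therefore identify $\mathcal{F}^{m,k}$ with the orthant $\R^d_{\ge0}$, where
\[
d=k(m-k).
\]
Every score $\score_f(C,P)$ is a linear function of these coordinates. Since $|\mathcal{X}_{m,k}|=d+m-1$ and $m-1\le d$, we have $d\le|\mathcal{X}_{m,k}|\le 2d$.

A {\em sequential Thiele rule} is given by a non-decreasing function $f$ on $\{0,\dots,k\}$ with $f(0)=0$. Its increments are $w_t=f(t)-f(t-1)$ for $t\in[k]$, and it is trivial if all of them vanish. The rule starts with $T=\emptyset$ and, in each of $k$ steps, adds to $T$ an alternative that maximizes the increase of $\sum_{\sigma\in P}f(|T\cap\sigma|)$. A committee is winning if some way of breaking ties produces it.

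\section{PAC Learning Background}\label{sec:pac}
Let $\mathcal{H}$ be a class of functions on a countable set $Z$. A learner receives examples $(z,h^*(z))$, where the target $h^*\in\mathcal{H}$ is unknown and the points $z$ are drawn independently from an unknown distribution $D$. It returns some $h\in\mathcal{H}$, whose error is $\err(h)=\Pr_{z\sim D}[h(z)\ne h^*(z)]$. For ABCS rules, the points are profiles, and the label of a profile is its entire set of winning committees.

\begin{defn}[sample complexity]
For $\delta,\epsilon\in(0,1)$, the sample complexity $s(\delta,\epsilon)$ of $\mathcal{H}$ is the least number of examples with which some learner achieves $\Pr[\err(h)>\epsilon]\le\delta$ for all $D$ and $h^*$. The class is PAC-learnable if this number is always finite.
\end{defn}

We include a proof of the standard lower bound for completeness.

\begin{lemma}[cf.~\cite{BEHW,EHKV}]\label{lem:standard}
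Let $z_0,\dots,z_N$ be distinct points, $N\ge1$, and fix two distinct labels. Suppose that $2^N$ functions in $\mathcal{H}$ agree on $z_0$ and assign these two labels to $z_1,\dots,z_N$ in all possible ways. Then $s(\delta,\epsilon)\ge\max\{N,\ln(1/\delta)\}/(32\epsilon)$ for $\epsilon\le1/16$ and $\delta\le1/4$.
\end{lemma}

\begin{proof}
Give mass $8\epsilon/N$ to each of $z_1,\dots,z_N$ and the remaining mass to $z_0$. Draw the target uniformly from the $2^N$ functions, and run a learner that succeeds with $s$ examples. Let $E$ be the event that at least half of $z_1,\dots,z_N$ are unseen. Given the examples, the labels of the unseen points among these are independent fair coins. So the learner errs on at least half of them with probability at least $1/2$. Under $E$, this means error at least $2\epsilon$. Hence $\Pr[E]\le2\delta\le\min\{1/2,\sqrt\delta\}$.

The expected number of draws other than $z_0$ is $8\epsilon s$, so Markov's inequality gives $\Pr[E]\ge1-16\epsilon s/N$. Also, $\Pr[E]\ge(1-8\epsilon)^s\ge e^{-16\epsilon s}$. These two estimates yield $32\epsilon s\ge N$ and $32\epsilon s\ge\ln(1/\delta)$, respectively.
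\end{proof}

\section{The Learnability of ABCS Rules}\label{sec:learn}
Our first theorem gives matching bounds on the number of examples.

\begin{thm}\label{thm:learn}
The class $\mathcal{F}^{m,k}$ is PAC-learnable. With $d=k(m-k)$, its sample complexity satisfies
\[
\frac{d+\ln(1/\delta)}{96\,\epsilon}\le s(\delta,\epsilon)\le\frac{5d+2\ln(1/\delta)}{\epsilon}.
\]
The upper bound holds for all $\delta,\epsilon\in(0,1)$, and the lower bound for $\epsilon\le1/16$ and $\delta\le1/4$.
\end{thm}

Thus $s(\delta,\epsilon)\in\Theta(\epsilon^{-1}(|\mathcal{X}_{m,k}|+\ln(1/\delta)))$. This is the lower bound of \cite[Theorem 5]{CF}, and it improves the upper bound $\mathcal{O}(\epsilon^{-1}(|\mathcal{X}_{m,k}|\,k\ln m\ln(1/\epsilon)+\ln(1/\delta)))$ stated there.

\subsection{Upper-bounding the sample complexity}
We use one classical fact about convex sets.

\begin{thm}[Helly~\cite{H}]
If finitely many convex subsets of $\R^d$ have no common point, then some subfamily of at most $d+1$ of them has no common point.
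\end{thm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:learn}]
Say that a rule $f\in\R^d_{\ge0}$ {\em fits} an example $(P,W)$ if, in profile $P$, all committees in $W$ have the same score under $f$, and every other committee scores at least $1$ less. Such a rule satisfies $f(P)=W$. As scores are linear in $f$, the rules that fit an example form a closed convex set. This set contains every sufficiently large multiple of the target.

The learner takes $2d$ blocks of $\beta=\lceil(\ln4+\ln(1/\delta)/d)/\epsilon\rceil$ examples each. Let $R_i$ be the set of rules that fit all examples in block $i$. For non-empty $I\subseteq[2d]$, the set $\bigcap_{i\in I}R_i$ is non-empty, closed, and convex, so it has a unique point $h_I$ of minimum Euclidean norm. The learner returns $h=h_{[2d]}$.

We claim that $h=h_I$ for some $I$ of size $d$. Let $U=\{v\in\R^d:\|v\|<\|h\|\}$. The convex sets $U,R_1,\dots,R_{2d}$ have no common point. By Helly's theorem, some $d+1$ of them have none. One of these is $U$, because all the others contain $h$. So there is a set $I$ of size $d$ such that $\bigcap_{i\in I}R_i$ contains $h$ and no shorter vector, which proves the claim.

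Consequently, if $\err(h)>\epsilon$, then for some $I$ of size $d$ the rule $h_I$ has error above $\epsilon$ and yet labels correctly the $d\beta$ examples in the blocks outside $I$. For a fixed $I$, these examples are independent of $h_I$, so this has probability at most $(1-\epsilon)^{d\beta}$. Hence
\[
\Pr[\err(h)>\epsilon]\le\binom{2d}{d}(1-\epsilon)^{d\beta}\le4^de^{-\epsilon d\beta}\le\delta.
\]
The number of examples is $2d\beta\le(5d+2\ln(1/\delta))/\epsilon$, since $2(1+\ln4)<5$.
\end{proof}

\subsection{Lower-bounding the sample complexity}
We construct profiles in which approval voting has a two-way tie, and let a different increment break the tie in each of them.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:learn}]
Partition $\Sigma$ into $\{a,c\}$, a set $B$ of size $k-1$, and a set $O$ of size $m-k-1$. Let $A=B\cup\{a\}$ and $C=B\cup\{c\}$. For $0\le i<k$ and $0\le j<m-k$, let the vote $\sigma_{ij}$ consist of $c$, any $i$ members of $B$, and any $j$ members of $O$. Define the profile $P_{ij}=(A,A,C,\sigma_{ij})$. Every rule $f$ satisfies
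\begin{equation}\label{eq:tie}
\score_f(C,P_{ij})-\score_f(A,P_{ij})=w_{ij}-w_{k-1,0}.
\end{equation}

Suppose first that all increments equal $1$. Up to an additive constant, the score of a committee is then the total number of approvals of its members. In $P_{ij}$, members of $B$ have at least three approvals, $a$ and $c$ have two each, and members of $O$ have at most one. So $A$ and $C$ lead every other committee by at least $1$.

Now keep $w_{k-1,0}=1$ and set each of the other $d-1$ increments to $1\pm\frac1{10k}$, with arbitrary signs. A score is a sum of at most $4k$ increments, so it changes by at most $2/5$, and still only $A$ and $C$ can win. By (\ref{eq:tie}), the label of $P_{k-1,0}$ is always $\{A,C\}$. The label of every other $P_{ij}$ is $\{C\}$ or $\{A\}$, according to the sign chosen for $w_{ij}$. Lemma~\ref{lem:standard} therefore applies with $N=d-1$. As $d\ge2$, we have $\max\{d-1,\ln(1/\delta)\}\ge(d+\ln(1/\delta))/3$, and the bound follows.
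\end{proof}

\section{The Complexity of \ABCS}\label{sec:hard}
We now move from the number of examples to the cost of explaining a single one.

\begin{defn}[\ABCS]
The input is a set of $m$ alternatives, a profile $P$, and a committee $A$ of size $k$. The question is whether $A\in f(P)$ for some non-trivial $f\in\mathcal{F}^{m,k}$.
\end{defn}

The problem \textsc{Clique} asks whether a graph has $k$ pairwise adjacent vertices. It is $\mathsf{W}[1]$-hard with parameter $k$~\cite{DF}.

\begin{thm}[{\cite[Theorem 14]{CF}}]\label{thm:hard}
With the committee size as the parameter, \ABCS\ is $\mathsf{coW}[1]$-hard.
\end{thm}

\begin{proof}
Take an instance $(G,k)$ of \textsc{Clique} with $k\ge2$. Let $H$ be the disjoint union of $G$ and two copies of the complete graph on $k$ vertices with one edge deleted. Call the vertex sets of these copies $A$ and $B$. Each of them spans $q=\binom k2-1$ edges.

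The alternatives are the $m$ vertices of $H$, listed so that $B$ comes first and $A$ comes last. The profile $P$ has two parts:
\begin{itemize}
\item every edge of $H$ is a vote;
\item for every $y\in[m-1]\setminus\{2\}$, the first $y$ alternatives of the list form a vote.
\end{itemize}
The construction takes polynomial time and preserves the parameter $k$. We show that $A$ wins under some non-trivial rule if and only if $G$ has no $k$-clique.

Suppose that $G$ has no $k$-clique. Then neither has $H$, so every committee spans at most $q$ edges. Let $f(2,2)=1$ and let $f$ vanish elsewhere. Under this rule, the score of a committee is the number of edges that it spans. Hence $A$ wins.

Suppose that $G$ has a $k$-clique $Q$, and let $f$ be any rule. The first $y$ alternatives include exactly $u(y)$ members of $B$ and $\ell(y)$ members of $A$. Since $f(\ell(y),y)=0$, and in particular $f(0,2)=0$, we get
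\begin{align*}
\score_f(A,P)&=q\,f(2,2),\\
\score_f(B,P)&=q\,f(2,2)+\sum_{y\ne2}f(u(y),y),\\
\score_f(Q,P)&\ge q\,f(2,2)+f(2,2).
\end{align*}
If $A$ wins, it follows that $f(u(y),y)=0$ for every $y$, including $y=2$. By monotonicity, $f$ is trivial.
\end{proof}

\section{Sequential Thiele Rules}\label{sec:seq}
The same question can be asked about greedy rules.

\begin{defn}[\SeqThiele]
The input is a set of alternatives, a profile $P$, and a committee $A$. The question is whether $A$ wins in $P$ under some non-trivial sequential Thiele rule.
\end{defn}

We reduce from the $\mathsf{NP}$-hard problem \textsc{IndependentSet}~\cite{GJ}, which asks whether a graph has at least $K$ pairwise non-adjacent vertices.

\begin{thm}[{\cite[Section 6.2]{CF}}]\label{thm:seq}
The problem \SeqThiele\ is $\mathsf{NP}$-hard.
\end{thm}

\begin{proof}
Let $G$ be a graph with vertex set $V$, let $r=|V|$, and let $1\le K\le r$. Set $\Sigma=V\cup\{p,z\}$, $A=V\cup\{p\}$, and $M=5r^2$. The profile has three parts:
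\begin{itemize}
\item Part 1 has $3r$ copies of each edge of $G$, one vote $\{v,z\}$ for each $v\in V$, and $3r^2$ copies of $\{p,z\}$.
\item Part 2 adds singleton votes until, in parts 1 and 2 together, each vertex has $M$ approvals, $z$ has $M-1$, and $p$ has $M-K-1$. Part 1 does not exceed these totals.
\item Part 3 has the vote $\Sigma\setminus\{a\}$ for each $a\in A$.
\end{itemize}
This profile is computable in polynomial time.

Consider step $t$ of any rule, and suppose that the set $T$ selected so far lies in $A$. Alternative $z$ belongs to every vote of part 3. An alternative $a\in A\setminus T$ misses exactly one of these votes, and that vote contains $T$. Thus part 3 offers the same increase to all members of $A\setminus T$, and $w_t$ more to $z$. Define the {\em gain} of an alternative as its total score increase minus this common amount. With $\lambda=w_1-w_2$, and $N(v)$ the set of neighbours of $v$ in $G$, we have
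\begin{align*}
\gain(v)&=Mw_1-3r\lambda\,|N(v)\cap T| &&\text{for } v\in V\setminus T,\\
\gain(p)&=(M-K-1)w_1 &&\text{if } p\notin T,\\
\gain(z)&=(M-1)w_1-\lambda|T|+w_t &&\text{if } p\notin T.
\end{align*}

Suppose that $G$ has an independent set of size $K$, and extend it to a maximal independent set $I$. Use the sequential CC rule, which has $w_1=1$ and all other increments zero. No gain exceeds $M$, so the members of $I$ can be selected first, each with gain $M$. At that point, every remaining vertex has gain at most $M-3r$, and $z$ has gain $M-1-|I|$. So $p$ can be selected next. From then on, the gain of $z$ is at most $M-1-3r^2$, while that of every remaining vertex is at least $M-3r^2$. Hence $A$ wins.

Conversely, suppose that a run of some non-trivial rule produces $A$. Let $S$ be the set of vertices selected before $p$. Comparing $p$ with $z$ in the step that selects $p$ gives
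\begin{equation}\label{eq:pz}
\lambda|S|\ge Kw_1.
\end{equation}
We first show that $w_1>0$. Otherwise, let $t\ge2$ be the least index with $w_t>0$. If $t\ge3$, then parts 1 and 2 contribute nothing. If $t=2$, then $\lambda<0$, so (\ref{eq:pz}) gives $S=\emptyset$ and step $2$ starts from $T=\{p\}$. In both cases, at step $t$ all members of $A\setminus T$ have gain $0$, while $z$ has gain at least $w_t>0$. This is a contradiction.

Since $\lambda\le w_1$ and $|S|\le r$, inequality (\ref{eq:pz}) now yields $|S|\ge K$ and $r\lambda\ge Kw_1$. So a vertex with a selected neighbour has gain at most $(M-3K)w_1<(M-K-1)w_1$, and it cannot be selected before $p$. Therefore $S$ is an independent set of size at least $K$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
We have reproved the learnability and hardness theorems of~\cite{CF} for ABCS rules, the former with tight bounds, as well as the hardness theorem for sequential Thiele rules. The last proof uses $m=k+1$, so that problem is hard even when only one alternative is left out.

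The longer arguments in~\cite{CF} have two byproducts that ours lack. Their graph dimension bound applies to every learner that is consistent with the examples, whereas we analyse one particular learner. Their reduction for \ABCS\ can also be adapted to winner verification under the CC rule. We have not revisited their fixed-parameter algorithm or their sample bounds for sequential Thiele rules. For those rules, an example does not reveal the order in which a committee was selected, so the convexity argument of Section~\ref{sec:learn} does not apply directly. It would be interesting to determine the sample complexity of that class as well.

\end{document}
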